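# Summary Size versus Approximation Ratio in Two-Stage Constrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage submodular maximization one picks a summary of $\ell$ elements, from which each of $m$ objectives later selects its own feasible set. Under $p$ matroid constraints, a ratio of order $1/p$ is known. We ask how much larger than $\ell$ the summary must be in order to do better. Let $r$ be the largest size of a feasible set. For coverage objectives we show that, unless P = NP, no polynomial-time algorithm attains ratio $C/p$ even with $r^{(\log r)^{1/30}}\ell$ elements, where $C$ is an absolute constant. For additive objectives under $p$ partition matroids with unit capacities, we determine the trade-off up to absolute constants. For fixed integers $0\le s<p$, the best ratio of a randomized polynomial-time algorithm keeping $O_p(r^s)\ell$ elements is $\Theta(1/(p-s))$, unless NP ⊆ BPP. For deterministic algorithms and polynomial enlargement, both lower bounds already hold with one objective, unless NP ⊆ coNP/poly.

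**Keywords:** Submodular maximization · Bicriteria approximation · Matroid constraints · Lossy kernelization

## 1 Introduction

Many summarization and recommendation tasks ask to maximize a monotone submodular function over the intersection of $p$ matroids. For this problem, [12] proved that greedy is a $1/(p+1)$-approximation, [20] obtained $1/(p+\epsilon)$ for $p\ge2$, and [10] improved the leading constant. The order $1/p$ is best possible unless NP ⊆ BPP [19].

When many objectives share a large ground set, it pays to shrink that set once and to answer all of them from a summary. This is the *two-stage* problem of [4]. For one matroid, [25] gave a $(1-e^{-2})/2$-approximation, and [22] studied an online version. Yang et al. [26] allowed each objective its own $p$-matroid constraint and obtained the ratio $(1-e^{-2})/(p+1)$; see also [27].

The summary size $\ell$ is usually a soft budget. One would gladly keep more elements if this removed the factor $p$, and the hardness result of [19] does not rule this out. A summary only has to *contain* good solutions, and when the rank $r$ is constant they can be found by exhaustive search.

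For a single additive objective, more room does help. There are lossless summaries of size exponential in $r$ for general matroids [16], and of size $O_p(r^p)$ for hypergraph matchings [11]. The exponent $p$ is optimal unless NP ⊆ coNP/poly [7], but that lower bound concerns exact solutions only. For one submodular function under a cardinality constraint, [18] showed in the oracle model that a larger summary does not improve on $1-1/e$.

We study the ratio attainable with $K(r)\ell$ elements, measured against the best summary of $\ell$ elements. Our results concern $p$ partition matroids with unit capacities, so the lower bounds also apply to general $p$-matroid and $p$-extendible constraints.

- **Submodular objectives.** For coverage functions, ratio $C/p$ is NP-hard even with $K(r)=r^{(\log r)^{1/30}}$ (Theorem 1). Thus no enlargement polynomial in $r$ improves on [26] by more than an absolute constant.
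- **Additive objectives.** Each factor of $r$ removes one matroid from the ratio. For integers $0\le s<p$ and $K(r)=O_p(r^s)$, a randomized algorithm attains $1/(32(p-s))$ (Theorem 3), whereas $C/(p-s)$ is NP-hard (Theorem 1).
- **One objective.** For deterministic algorithms and polynomial $K$, both lower bounds hold with $m=1$, unless NP ⊆ coNP/poly (Theorem 2). The proof also applies to approximate kernels [21] for $p$-dimensional matching.

The constant $C$ is large and we have not optimized it. The lower bounds have content only when $p$, respectively $p-s$, exceeds $C$.

The main tool is a hypergraph made of many matchings, in which every valuable matching draws almost all of its value from a bounded number of them. Gadgets of this kind appear in [15,19], where the number of matchings is bounded in terms of the edge size. We keep the edge size fixed and let the number of matchings grow polynomially, or faster, in $r$. The ideas that we borrow are credited where they are used.

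Section 2 fixes the notation. Section 3 derives the lower bounds from the gadgets, which are built in Sects. 4 and 5. Section 6 presents the algorithm, and Sect. 7 concludes.

## 2 Preliminaries

An instance consists of a ground set $\Omega$, a budget $\ell$, and *scenarios* $(f_i,\mathcal I^i)$ for $i\in[m]$. Put
$$g_i(S)=\max_{T\subseteq S,\ T\in\mathcal I^i}f_i(T),\qquad G(S)=\frac1m\sum_{i=1}^m g_i(S),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G(S).$$
The *rank* $r$ is the largest size of a set in any $\mathcal I^i$. For non-decreasing $K$, an *$(\alpha,K)$-approximation* returns $S$ with $|S|\le K(r)\ell$ and $G(S)\ge\alpha\,\mathrm{OPT}$. For randomized algorithms the value is taken in expectation.

Each $\mathcal I^i$ is the intersection of $p$ partition matroids with unit capacities, and $p$ is fixed. Equivalently, scenario $i$ views $\Omega$ as the edge set of a $p$-partite hypergraph, with parallel edges allowed, and $\mathcal I^i$ consists of its matchings. Fewer parts are also allowed, since a part can be repeated. A *coverage function* associates a set of weighted points with each element and returns the weight of the union.

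We use two known results. A *label cover* instance is a biregular bipartite graph $(U,V,E)$ with maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Fact 1** [3,23]. *For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.*

**Fact 2** (complementary witness lemma [8]). *Let $N(\nu)$ be polynomially bounded. Suppose that a co-nondeterministic polynomial-time player can decide whether one of at most $N(\nu)$ formulas of length at most $\nu$ is satisfiable, by a conversation with an unbounded player who does not see the input. If the first player sends $O(N\log N)$ bits, then* NP ⊆ coNP/poly.

**Definition 1.** *Consider a $w$-partite hypergraph with edges $(a,i)\in A\times[D]$, and a coverage function $\varphi$ on its edges with $\varphi(T)\le|T|$. Call $a$ the color of $(a,i)$, and let $M_a$ be the set of edges of color $a$. This is an $(\epsilon,L)$-selector of width $w$ and length $D$ if:*

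1. *each $M_a$ is a matching with $\varphi(M_a)=D$, and no matching has more than $D$ edges;*
2. *for every matching $T$ there is $\Lambda\subseteq A$ with $|\Lambda|\le L$ and $\varphi(T\setminus\bigcup_{a\in\Lambda}M_a)\le\epsilon D$.*

*A selector with $\varphi(T)=|T|$ is called a lock. Locks have period $P$ if they exist for every length divisible by $P$.*

We build hypergraphs on a set of *items* $(a,i)\in A\times[D]$ by the following operation. A *port* gives each item a *symbol* and a *location* in a set $V$. For every color $a$, each location must occur exactly $D/|V|$ times.

To *attach* an $(\epsilon,L)$-lock of length $D/|V|$ to a port, take one copy of the lock per location, and identify the symbols occurring there with distinct colors of the lock. For each $a$, number the items of color $a$ at that location from $1$ to $D/|V|$. An item with symbol $c$ and number $j$ receives the vertices of the edge $(c,j)$ of that copy.

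This adds as many parts as the lock has, and each $M_a$ is a matching in them. Every set $T$ of items that is a matching in these parts satisfies:

- **(A1)** At most $D/|V|$ items of $T$ have any given location.
- **(A2)** Each location has a list of at most $L$ symbols, such that all but $\epsilon D$ items of $T$ have their symbol on the list of their location.

A *plain* port has no symbols. It adds one part, in which an item receives the vertex (location, number), and it guarantees (A1).

## 3 Lower Bounds under *P*-Matroid Constraints

This section derives the hardness results from the following proposition, which is proved in Sect. 4.

**Proposition 1.** *There is an absolute constant $C_0$ such that every integer $d\ge1$ has an $L=L(d)$ with the following properties, for all large integers $h$.*

*(a) There is $r_h$ with $\log r_h=\Theta_d(h^{13}\log h)$ such that, for every length divisible by $r_h$, there is a $(1/d,L)$-selector of width at most $C_0d$ with $r_h^{\Omega_d(\sqrt h)}$ colors.*

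*(b) For each fixed $t\ge1$ there is $r_h$ with $\log r_h=(1+o(1))h^{13}\log h$ such that there are $(1/d,L)$-locks of period $r_h$ and width at most $C_0d+t$ with $r_h^{t-o(1)}$ colors.*

### 3.1 Reduction

We follow the pattern of Feige's reduction [9]. Fix a selector of length $r$ with color set $A$. Given a label cover instance, put $\Omega=[r]\times U\times\Sigma$ and $\ell=r|U|$.

There is one scenario for every vertex $v\in V$, every sequence $e_1=u_1v,\dots,e_r=u_rv$ of edges at $v$, and every map $\chi:\Sigma\to A$. In this scenario the element $(j,u,\sigma)$ is a copy of the selector edge $(\chi(\pi_{e_j}(\sigma)),j)$. It is *active* if $u=u_j$. The objective applies $\varphi$ to the selector edges of the active elements. For a lock we use the number of active elements, which is additive and has the same value on feasible sets.

The rank is at most $r$. For a fixed selector and a fixed alphabet, the reduction takes polynomial time.

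### 3.2 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, unless* P = NP, *for every fixed $p$ there is no polynomial-time*

*(a) $\big(C/p,\ r^{(\log r)^{1/30}}\big)$-approximation for coverage objectives;*

*(b) $\big(C/(p-s),\ O(r^s)\big)$-approximation for additive objectives, for any integer $0\le s<p$.*

*The hard instances have constant rank. The same holds for randomized algorithms unless* NP ⊆ BPP.

*Proof.* A ratio above $1$ is impossible when $\ell=|\Omega|$, so we may assume that $p$, respectively $p-s$, is at least $C$. For (a), use Proposition 1(a) with $d=\lfloor p/C_0\rfloor$. For (b), use Proposition 1(b) with $t=s+1$ and $d=\lfloor(p-t)/C_0\rfloor$.

Let $r=r_h$, $K=\lceil K(r)\rceil$ and $N=6d^2LK$. For a large constant $h$, the selector has at least $N$ colors and $N2^{-r/(dL)}\le1/d$. Keep exactly $N$ colors. Put $Q=dKr$ and apply Fact 1 with $\delta=1/(dr^2Q^2)$.

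Suppose that a labeling satisfies all edges, and let $\sigma_u$ be the label of $u\in U$. The summary $\{(j,u,\sigma_u):j\in[r],u\in U\}$ has size $\ell$. In each scenario its active elements form an entire color class, so $\mathrm{OPT}=r$.

Now suppose that the label cover value is at most $\delta$, and let $|S|\le K\ell$. We show that $G(S)\le5r/d$, which proves the theorem. Write $S_{j,u}=\{\sigma:(j,u,\sigma)\in S\}$, and draw a uniformly random scenario. Each of the following events has probability at most $1/d$.

1. *$S$ has more than $Q$ active elements.* Their expected number is $|S|/|U|\le Kr$.

2. *Event 1 fails, and $\pi_{e_j}(S_{j,u_j})$ meets $\pi_{e_{j'}}(S_{j',u_{j'}})$ for some $j\ne j'$.* Fix $j$ and $j'$, and let $\eta$ be the probability of the event for this pair. Label each $u$ by a random member of $S_{j,u}$. Label each $v$ by choosing a random edge $u'v$ and projecting a random member of $S_{j',u'}$. In expectation this satisfies at least an $\eta/Q^2$ fraction of the edges, so $\eta\le\delta Q^2$. Sum over the pairs.

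3. *Events 1 and 2 fail, and the active elements of $S$ give at least $k=\lceil r/(dL)\rceil$ distinct selector edges of one color.* Each of the at most $Q$ projected labels now comes from a single $j$, and so gives a single edge. Since $\chi$ colors these labels independently, the probability is at most $N(eQ/(kN))^k\le N2^{-k}$.

Outside these events, Definition 1 bounds the value of every feasible subset of $S$ by $r/d+L(k-1)\le2r/d$. No value exceeds $r$, so $G(S)\le5r/d$.

Since $r$ is constant, $G(S)$ can be computed in polynomial time. In the satisfiable case, a randomized algorithm with the stated ratio exceeds $5r/d$ with constant probability. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, unless* NP ⊆ coNP/poly, *the following holds for every fixed $p$, already with $m=1$. No deterministic polynomial-time algorithm is a $(C/p,O(r^s))$-approximation for a coverage objective, for any fixed $s$. None is a $(C/(p-s),O(r^s))$-approximation for the objective $|T|$, for any integer $0\le s<p$.*

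*Proof.* Use Proposition 1(a), or Proposition 1(b) with $t=s+2$. We also use the $(1/d,L')$-locks of width $O(d)$ from Proposition 2 in Sect. 5, where $L'$ depends only on $d$. Apply Fact 1 with $\delta=1/(dLL'^2)$, and let $P$ be the period of such locks with at least $|\Sigma|$ colors.

For formulas of length at most $\nu$, take the least $h$ with $r_h\ge\nu^c$, where $c$ is a large constant. Put $N=\lfloor r_h^{s+3/2}\rfloor$, which is polynomial in $\nu$. Convert the formulas into label cover instances, and sort these into $\nu^{O(1)}$ groups according to $(|U|,|V|,|E|)$.

Fix a group, identify the vertex sets of its instances, and number the edges of each instance. Take the selector of length $r=r_h|E|P$, and give each instance its own color $a$. Associate the item $(a,i)$ with the edge $e=uv$ of instance $a$ whose number is $i$ modulo $|E|$. For each $\sigma\in\Sigma$, create a copy $(a,i,\sigma)$ of the selector edge $(a,i)$. Attach three ports, using the same numbering for all copies of an item:

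- a port with location $u$ and symbol $\sigma$;
- a port with location $v$ and symbol $\pi_e(\sigma)$;
- a plain port located at the number of $e$.

The objective is inherited from the selector, and $\ell=r$. The width is $O(d)$, respectively $s+O(d)$, so we can take $d=\Omega(p)$, respectively $d=\Omega(p-s)$.

If some instance in the group is satisfiable, then $\mathrm{OPT}=r$. Otherwise, let $T$ be a matching. The elements with colors outside $\Lambda$ contribute at most $r/d$. By (A2), those with an unlisted symbol contribute at most $2r/d$. For each color in $\Lambda$, choosing random labels from the lists shows that at most an $L'^2\delta$ fraction of its edges admit a consistent pair of listed symbols. By (A1), at most $LL'^2\delta r=r/d$ elements remain. Hence $\mathrm{OPT}\le4r/d$.

The only non-explicit ingredients of our gadgets are the graphs of Lemma 3. Given these, the instance is built in time polynomial in $N$ and $r$. Moreover, condition 1 of Definition 1 holds for any choice of the perfect matchings that form these graphs.

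The first player of Fact 2 guesses those matchings and runs the algorithm on each group. She sends each summary, describing an element by its vertices and covered points. She accepts if the second player reports a feasible set of value above $4r/d$. If some formula is satisfiable, every guess accepts. Otherwise a correct guess rejects. The number of bits sent is $\nu^{O(1)}r^{s+1}\operatorname{polylog}r$, which is at most $N$ for large $c$. Fact 2 completes the proof. ∎

The first player could instead send a reduced instance and lift an optimal solution returned by the second player. Under the same assumption, therefore, $p$-dimensional matching with solution size $k$ has no deterministic approximate kernel [21] with $O(k^{s+1})$ edges that preserves a $C/(p-s)$ fraction of the optimum.

## 4 Selectors with Many Colors

We now prove Proposition 1 from the weaker locks of Proposition 2. A color will consist of $t$ points on a sphere, acting on a box by cyclic shifts. Spheres are used in a related way by Behrend [5] and in constructions of induced matchings [2].

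Our observation is that it suffices to lock the *carries* of the shifts. Once the carries agree with one color, a shift by a different point lands in a very small region. Each shift then needs only one matroid, or only one term of a coverage function.

### 4.1 Construction

Put $B=h^{12}$, $k=h^{11}$ and $\gamma=1/(4h^4)$. In case (a), let $R=t=\lfloor\sqrt h\rfloor$. In case (b), $t$ is given and $R=\lfloor h/\log h\rfloor$. We view a vector with $hB$ coordinates as $B$ *blocks* of $h$ coordinates. Two vectors are *near* if they differ in at most $B/h$ blocks.

Let $X=\{0,\dots,h-1\}^{hB}$. By the pigeonhole principle, there is a set $Y\subseteq\{0,\dots,R-1\}^h$ of at least $R^{h-2}/h$ vectors of equal Euclidean norm. Greedily choose $Z\subseteq Y^B$ whose members pairwise differ in more than $2B/h$ blocks. Then
$$|Z|\ge 2^{-B}|Y|^{B-2B/h}=R^{(1-o(1))hB},$$
and any vector is near at most one member of $Z$.

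For $x\in X$ and $y\in Y^B$, let $\kappa(x,y)\in\{0,1\}^{hB}$ indicate the coordinates in which $x+y\ge h$. Put $x\oplus y=x+y-h\kappa(x,y)$. The map $x\mapsto x\oplus y$ permutes $X$.

The colors are tuples $z=(z_1,\dots,z_t)\in Z^t$. In case (b) we use all tuples. In case (a), identify at least half of $Z$ with a prime field, and use the evaluations at $t$ points of all polynomials of degree at most $t/(2d^2)$. This gives at least $(|Z|/2)^{t/(2d^2)}$ colors, any two of which agree in at most $t/(2d^2)$ components.

Call $x$ *ordinary* if at most $2RB$ of its coordinates exceed $h-R$. By Chebyshev's inequality, all but an $o(1)$ fraction of $X$ is ordinary.

Let $b=2tRB$, and let $P$ be the period of the $(1/d,L')$-locks with $2^b$ colors from Proposition 2. Put $r_h=|X|B^kP$. Then
$$h^{13}\log h\le\log r_h\le\big(1+o(1)+O_d(tR/h)\big)h^{13}\log h.$$
This gives the values of $r_h$ and the numbers of colors claimed in Proposition 1.

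For a multiple $r$ of $r_h$, assign to each $i\in[r]$ a pair $(x,I)\in X\times[B]^k$, using all pairs equally often. The item $(z,i)$ has the following ports.

1. Location $x$. The symbol is $(\kappa(x,z_j))_{j\le t}$ if $x$ is ordinary, and a blank otherwise.
2. Location $I$. The symbol consists of the blocks of $z_1,\dots,z_t$ at the positions in $I$.
3. A plain port with location $(x,I)$.
4. For each $j\le t$, a plain *shift port* with location $x\oplus z_j$.

At a given location, port 1 has at most $2^b$ symbols, and port 2 has at most $R^{thk}\le2^b$. Attach the locks to these two ports.

In case (b), the shift ports are parts of the hypergraph, and the width is $O(d)+t$. In case (a), they impose no constraint, and the width is $O(d)$. Instead, $\varphi(T)$ is $1/t$ times the number of shift-port vertices covered by $T$. Condition 1 of Definition 1 holds in both cases.

### 4.2 Theoretical Analysis

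Condition 2 rests on two lemmas. The first is a direct product test in the spirit of [17], which we prove by dependent random choice [13].

Let $\alpha$ assign an array in $\{0,1\}^{t\times hB}$ to every $x\in X$. Let $\beta$ assign a sequence $(\zeta_1,\dots,\zeta_k)$ in $Y^t$ to every $I=(i_1,\dots,i_k)$. We use three terms.

- A tuple $\zeta\in Y^t$ *fits $x$ at $i$* if adding its $t$ components to block $i$ of $x$ produces the carries in block $i$ of $\alpha(x)$.
- The pair $(x,I)$ *passes* if each $\zeta_j$ fits $x$ at $i_j$.
- A tuple $z\in(Y^B)^t$ *explains* $x$ if its $i$-th blocks fit $x$ at $i$ for all but $\gamma B$ values of $i$.

**Lemma 1.** *Fix $\epsilon>0$ and let $h$ be large. For any $\alpha$ and $\beta$, there are at most $4/\epsilon$ tuples such that at most an $\epsilon$ fraction of all pairs $(x,I)$ pass while none of these tuples explains $x$.*

*Proof.* Let $X'$ be the set of points not yet explained, and let $X_I$ be the set of $x\in X'$ for which $(x,I)$ passes. Suppose that the average density of $X_I$ in $X$ exceeds $\epsilon$. Then at least an $\epsilon/2$ fraction of the sequences $I$ are *heavy*, meaning that $|X_I|\ge\epsilon|X|/2$. It suffices to find a tuple that explains half of some heavy $X_I$, since this step can be repeated at most $4/\epsilon$ times.

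Suppose that there is none, and fix a heavy $I$. Let $q_i$ be the largest fraction of $X_I$ that a single $\zeta$ fits at $i$. The tuple formed by the maximizers explains less than half of $X_I$, so the average of $1-q_i$ exceeds $\gamma/2$. Hence $q_i\le1-\gamma/4$ for at least $\gamma B/4$ blocks.

Draw $u=h^6$ independent points of $X_I$. Call block $i$ *split* if no $\zeta$ fits all of them at $i$. A block with $q_i\le1-\gamma/4$ fails to be split with probability at most
$$|Y|^te^{-\gamma u/4}\le\exp(h^{3/2}\ln h-h^2/16)\le1/2.$$
The expected fraction of split blocks is thus at least $\gamma/8$. So, with probability at least $\gamma/16$, this fraction is at least $\gamma/16$.

Now draw $I$ and $x_1,\dots,x_u\in X$ uniformly and independently. Consider the event that all the points lie in $X_I$ and at least $\gamma B/16$ blocks are split. We have shown that its probability is at least $(\epsilon/2)^{u+1}\gamma/16=e^{-O_\epsilon(h^6)}$. On the other hand, the split blocks depend only on the points, and $I$ must avoid them. So the probability is at most $e^{-\gamma k/16}=e^{-h^7/64}$, a contradiction. ∎

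Let $\bar x$ be the center of $X$. For $y\in Y^B$, define
$$W(y)=\{v\in X:\ |\langle v-\bar x,y\rangle|>B/(8h)\}.$$

**Lemma 2.** *The density of $W(y)$ in $X$ is at most $64/h^5$. Suppose that $y,y'\in Y^B$ are not near, and that $\kappa(x,y)$ and $\kappa(x,y')$ differ in at most $\gamma B$ blocks. Then $x\oplus y$ or $x\oplus y'$ lies in $W(y)$.*

*Proof.* For uniform $v$, the variance of $\langle v,y\rangle$ is at most $h^5B$. Chebyshev's inequality gives the first claim. Since $\|y\|=\|y'\|$,
$$\langle (x\oplus y)-(x\oplus y'),y\rangle=\tfrac12\|y-y'\|^2-h\langle\kappa(x,y)-\kappa(x,y'),y\rangle>\frac B{2h}-\gamma Bh^3=\frac B{4h}.$$
The second claim follows. ∎

*Proof of Proposition 1.* Let $T$ be a matching. Take the lists given by (A2) for ports 1 and 2, and pad each to $L'$ entries, using arbitrary arrays where $x$ is not ordinary. Each choice of a list position for port 1 and a list position for port 2 defines tables $\alpha$ and $\beta$. Apply Lemma 1 to all $L'^2$ choices with $\epsilon=1/(dL'^2)$. This gives a set $\mathcal Z$ of at most $4dL'^4$ tuples.

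Discard the following items from $T$.

- Items with an unlisted symbol. There are at most $2r/d$.
- Items whose pair $(x,I)$, for one of the choices, passes while $x$ is unexplained. By (A1) for port 3, there are at most $r/d$.
- Items for which $x$ is not ordinary, or $x\oplus z_j\in W(z_j)$ for some $z\in\mathcal Z$ and $j\le t$. By (A1) and Lemma 2, there are $o(r)$.

In total we discard at most $4r/d$ items. Consider a remaining item of color $z'$. Its pair passes for the choice given by its own symbols, so some $z\in\mathcal Z$ explains $x$ for that choice. Thus $\kappa(x,z_j)$ and $\kappa(x,z'_j)$ differ in at most $\gamma B$ blocks. Lemma 2 gives, for every $j\le t$,
$$z'_j\text{ is near }z_j\qquad\text{or}\qquad x\oplus z'_j\in W_j:=\bigcup_{\tilde z\in\mathcal Z}W(\tilde z_j).\tag{1}$$
Shift port $j$ has only $O_d(r/h^5)$ vertices with location in $W_j$.

In case (b), only $o(r)$ items of $T$ can use these vertices. For every other remaining item, each $z'_j$ is near $z_j$, so $z$ determines $z'$. Hence all but $5r/d$ items belong to at most $|\mathcal Z|$ colors.

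In case (a), let $\Lambda$ consist of the colors that are near a single $z\in\mathcal Z$ in more than $t/d$ components. Two colors that are both near $z$ in component $j$ agree there. If one $z$ had $2d$ such colors, their sets of near components would have a union of size greater than $2t-\binom{2d}2t/(2d^2)>t$. Hence $|\Lambda|\le2d|\mathcal Z|$.

By (1), a remaining item with color outside $\Lambda$ covers at most $t/d$ shift-port vertices located outside the sets $W_j$. These items together have value at most $r/d+o(r)$. Including the discarded items, the value outside $\Lambda$ is at most $6r/d$.

Replacing $d$ by $6d$ finishes the proof. ∎

## 5 Locks of Quasi-Polynomial Length

It remains to build the locks used above. Their width and list size must not depend on the number of colors.

**Proposition 2.** *For every $d\ge1$ there is $L'=L'(d)$ such that, for all $b\ge2$, there are $(1/d,L')$-locks with $2^b$ colors, width $O(d)$ and period $\exp(O_d(b\log b))$. The constant in the width is absolute.*

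### 5.1 Construction

**The basic lock.** We place the affine-line gadget of [19] on the vertices of a sparse graph. Let $d$ be prime. Take a bipartite multigraph with $g$ vertices on each side, formed by $d$ perfect matchings indexed by $\lambda\in\mathbb F_d$.

For every color $a\in\mathbb F_d^k$ and every graph edge, with index $\lambda$, create a hyperedge. It contains the vertices $(v,j,x,a_jx+\lambda)$, where $v$ ranges over the two endpoints, $j\in[k]$ and $x\in\mathbb F_d$. The parts are indexed by $j$, $x$ and the side of $v$. The width is $2kd$ and the length is $dg$.

**Increasing the number of colors.** We use Hadamard-encoded proofs, as in [3]. A *verifier* over a prime field $\mathbb F_q$ for a color set $A$ consists of vectors $\pi_a,w_a\in\mathbb F_q^k$ for $a\in A$, and a family $\mathcal R$ of triples $(w_1,w_2,w_3)$ of vectors, called *checks*. A vector $\pi$ passes a check if $\langle w_1,\pi\rangle\langle w_2,\pi\rangle=\langle w_3,\pi\rangle$. The verifier has *error* $\theta$ if:

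- every $\pi_a$ passes every check;
- whenever $\pi$ passes more than a $\theta$ fraction of the checks, at most one color $a$ satisfies $\langle w_a,\pi\rangle=\langle w_a,\pi_a\rangle$.

Suppose that locks with $q$ colors have period $P$, and let $D$ be a multiple of $q^{2k+1}|\mathcal R|P$. Assign to each $i\in[D]$ two points $x,y\in\mathbb F_q^k$, a scalar $\lambda$ and a check, using all combinations equally often. For the item $(a,i)$, put $x_0=x$, put $x_j=x+w_j$ for $j=1,2,3$, and put $x_4=x+w_a$.

The item has eleven ports with symbols. They are located at $y$, at the five points $x_j$, and at the five points $(1-\lambda)x_j+\lambda y$. The symbol at location $v$ is $\langle v,\pi_a\rangle$. The item also has six plain ports, located at the five triples $(x_j,y,\lambda)$ and at the check. For each color, every one of these locations is uniformly distributed. Attach the given locks to the eleven ports.

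### 5.2 Theoretical Analysis

**Lemma 3.** *For a prime $d\ge11$ and any $g$, the graph can be chosen so that the basic construction is a $(6/d,2d^2)$-lock.*

*Proof.* Two hyperedges at the same graph vertex intersect exactly when they have different colors or the same $\lambda$. This gives condition 1 for every choice of the graph.

Choose the perfect matchings at random. The probability that some set of $u\le g/d^2$ vertices spans at least $3u$ edges is at most
$$\binom{2g}u\binom{du}{3u}\Big(\frac ug\Big)^{3u}\le\Big(\frac{5d^3u^2}{g^2}\Big)^u\le\Big(\frac5d\Big)^u.$$
These bounds sum to less than $1$, so we can fix a graph with no such set.

In a matching of the hypergraph, different colors occupy disjoint sets of graph vertices. At most $2d^2$ colors occupy more than $g/d^2$ vertices. The other colors account for at most $3\cdot2g=(6/d)dg$ hyperedges. ∎

The next lemma is a list version of the linearity test.

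**Lemma 4.** *Let $0<\epsilon<1$ and $q\ge66L^4/\epsilon^3$. Give each $x\in\mathbb F_q^k$ a list $\mathcal L(x)$ of at most $L$ field elements. There is a set $\mathcal G$ of at most $5L^2/\epsilon$ affine functions such that all but an $\epsilon$ fraction of the triples $(x,y,\lambda)$ satisfy both of the following.*

1. *Distinct members of $\mathcal G$ differ at $y$.*
2. *If $a\in\mathcal L(x)$, $a'\in\mathcal L(y)$ and $(1-\lambda)a+\lambda a'\in\mathcal L((1-\lambda)x+\lambda y)$, then some $g\in\mathcal G$ has $g(x)=a$ and $g(y)=a'$.*

*Proof.* Put $\delta=\epsilon/(2L)$ and $M=\lceil2L/\delta\rceil\le5L^2/\epsilon$. Let $\mathcal G$ consist of the affine functions $g$ with $\Pr_x[g(x)\in\mathcal L(x)]\ge\delta$. Distinct affine functions agree on at most a $1/q$ fraction of the points. If $|\mathcal G|\ge M$, inclusion–exclusion gives $L\ge M\delta-M^2/(2q)>L$. Hence $|\mathcal G|<M$, and property 1 fails with probability at most $M^2/q$.

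Let $F$ be the indicator of $\{(x,a):a\in\mathcal L(x)\}$ in $\mathbb F_q^{k+1}$. Let $F'$ be the indicator of what remains after removing the graphs of the members of $\mathcal G$. Their means satisfy $\mu'\le\mu\le L/q$.

For a one-dimensional subspace $\xi$, let $F_\xi$ and $F'_\xi$ be the functions obtained by averaging over the affine hyperplanes normal to $\xi$. Each hyperplane is either the graph of an affine function or a union of lines $\{x\}\times\mathbb F_q$. Hence $F'_\xi\le\delta$.

For uniform $v,v'\in\mathbb F_q^{k+1}$ and $\lambda\in\mathbb F_q$, Fourier expansion gives
$$\mathbb E\big[F(v)F(v')F'((1-\lambda)v+\lambda v')\big]=\mu^2\mu'+\frac1q\sum_\xi\mathbb E\big[F_\xi^2(F'_\xi-\mu')\big].\tag{2}$$
Here we used that $((1-\lambda)u,\lambda u)$, for $u\ne0$, runs once over all pairs of scalars with nonzero sum. Expanding $F_\xi^2$ around $\mu$ bounds each term of the sum by $\delta\operatorname{Var}(F_\xi)+2\mu\operatorname{Cov}(F_\xi,F'_\xi)$. By Parseval's identity, the sum is at most
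$$\delta\operatorname{Var}(F)+2\mu\operatorname{Cov}(F,F')\le\delta\mu+2\mu^2.$$

Multiplying (2) by $q^2$ gives the expected number of listed pairs $(a,a')$ whose third point lies in the support of $F'$. This number is at most $\delta L+3L^3/q$.

If there is no such pair, every listed third point lies on the graph of some $g\in\mathcal G$. For fixed $x,y,a,a',g$ with $(a,a')\ne(g(x),g(y))$, this happens for at most one $\lambda$. The total failure probability is therefore at most $\delta L+(3L^3+L^2M+M^2)/q\le\epsilon$. ∎

**Lemma 5.** *Start from $(\epsilon,L)$-locks with $q$ colors, width $w$ and period $P$, where $\epsilon<1$. Put $L^+=5(11L)^2/\epsilon$. Suppose that $q\ge66(11L)^4/\epsilon^3$ and that the verifier has error $\theta\le\epsilon/L^+$. Then the second construction gives $(17\epsilon,L^+)$-locks with color set $A$, width $11w+6$ and period $q^{2k+1}|\mathcal R|P$.*

*Proof.* Condition 1 follows from the properties of ports. Given a matching, merge the lists that (A2) provides for the eleven ports, and apply Lemma 4 with list size $11L$.

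Call $g\in\mathcal G$ *valid* if its linear part passes more than a $\theta$ fraction of the checks. Call a check *bad* if it is passed by the linear part of an invalid member of $\mathcal G$. At most an $\epsilon$ fraction of the checks are bad. Discard the items that have an unlisted symbol, an exceptional triple or a bad check. By (A1) and (A2), there are at most $(11+5+1)\epsilon D$ of them.

Consider a remaining item of color $a$. For each $j$, property 2 gives a member of $\mathcal G$ that agrees with $\langle\cdot,\pi_a\rangle$ at $x_j$ and at $y$. By property 1, these five members are the same function $g$. Subtracting the values at $x_0$ shows that the linear part of $g$ agrees with $\pi_a$ on $w_1,w_2,w_3$ and $w_a$. It therefore passes the item's check, so $g$ is valid. Agreement on $w_a$ now determines $a$ from $g$. Hence at most $|\mathcal G|\le L^+$ colors remain. ∎

*Proof of Proposition 2.* We use two verifiers.

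The first is the multiplication test for the long code, as in [6]. For $k$ colors, let $\pi_a=w_a$ be the $a$-th unit vector. The checks are all triples $(u,v,u\circ v)$, where $\circ$ is the coordinatewise product. A nonzero bilinear form vanishes with probability at most $2/q$. So a vector passing more than a $2/q$ fraction satisfies $\pi\pi^\top=\operatorname{diag}(\pi)$, and is zero or a unit vector. The error is $2/q$.

The second is a quadratic arithmetic program [14], with $A=\{0,1\}^b$ and $q>2b$. For $\pi=(\beta,\eta)\in\mathbb F_q^b\times\mathbb F_q^b$, let $P_\beta$ be the polynomial of degree less than $b$ with $P_\beta(j)=\beta_j$ for $j\in[b]$. Let $H_\eta$ be the polynomial of degree less than $b$ with coefficient vector $\eta$. For each $\rho\in\mathbb F_q$ there is a check
$$P_\beta(\rho)\cdot P_\beta(\rho)=P_\beta(\rho)+H_\eta(\rho)\prod_{j=1}^b(\rho-j).$$
For $\beta=a\in A$, some $\eta$ makes this a polynomial identity, and this defines $\pi_a$. Conversely, passing more than $2b$ checks forces the identity, and hence $\beta\in\{0,1\}^b$. With $w_a=(2a-\mathbf 1,0)$, the value $\langle w_a,\pi_a-\pi\rangle$ is the Hamming distance between $a$ and $\beta$, which is less than $q$. The error is $2b/q$.

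Choose a prime $d_0=\Theta(d)$ with $17^2\cdot6/d_0\le1/d$. Lemma 3 gives $(6/d_0,2d_0^2)$-locks. For these locks and the first verifier, the hypotheses of Lemma 5 hold for a prime $q_0\le d_0^{O(1)}$. Basic locks with $q_0$ colors thus have width $O(d)$. For any number $k$ of colors, Lemma 5 now gives locks of width $O(d)$, list size $O_d(1)$ and period $e^{O_d(k)}$.

For these new locks and the second verifier, the hypotheses hold for a prime $q_1=O_d(b)$. Take $k=q_1$ and apply Lemma 5 again. The result is a $(1/d,O_d(1))$-lock of width $O(d)$ and period $q_1^{4b+2}e^{O_d(b)}$. ∎

## 6 Additive Objectives

We now match Theorem 1(b). Fix an integer $0\le s<p$, put $c=p-s$, and let $f_i(T)=\sum_{e\in T}w_i(e)$ with non-negative weights.

### 6.1 Algorithm

Round the positive weights down to powers of two, and ignore edges of weight zero in each scenario. Maximal matchings give an upper bound on the rank that is too large by at most a factor $p$. In this section, $r$ denotes that bound.

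The algorithm accumulates a mass $X_i(e)$ on each edge of each scenario. Let $X_i(Z,w)$ be the mass on the edges of weight $w$ that contain the vertex set $Z$. Put $\tau_j=(3pr)^{p-j}$. An edge $e$ is *represented* in scenario $i$ if $X_i(Z,w_i(e))\ge\tau_{|Z|}$ for some nonempty $Z\subseteq e$. This is a fractional form of the sunflower rule behind the exact kernel [7,11]. Let $D=\gamma_pr^s$, where $\gamma_p$ is a sufficiently large integer depending only on $p$.

**Algorithm 1.**

1. Set $X_i\leftarrow0$ for all $i$, and $Y\leftarrow0$.
2. Repeat $D$ times:
   - Maximize $\sum_iw_i\cdot x_i$ subject to $\sum_ey(e)\le\ell$ and $x_i\le y$ for all $i$. Here $x_i$ is a fractional matching of scenario $i$ that vanishes on its represented edges.
   - Set $X_i\leftarrow X_i+x_i$ for all $i$, and $Y\leftarrow Y+y$.
3. Put each $e$ into $S$ independently with probability $\min\{1,Y(e)\}$.
4. Return $S$ if $|S|\le6D\ell$, and $\emptyset$ otherwise.

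The algorithm returns only the summary. For constant rank, the optimal second-stage sets can then be found by enumeration.

### 6.2 Theoretical Analysis

**Theorem 3.** *For fixed integers $0\le s<p$, additive objectives and $p$ partition matroids with unit capacities, Algorithm 1 is a randomized polynomial-time $\big(\frac1{32(p-s)},O_p(r^s)\big)$-approximation.*

We need a rounding lemma whose loss depends on $c$ rather than on $p$. Its proof uses the locality of the nibble method, as in [24]. A sharp form of this phenomenon for edge colorings was conjectured in [1].

**Lemma 6.** *Let $x$ be a fractional matching of a $p$-partite hypergraph, with total mass $|x|$. Let $1\le c\le p$ and $\Gamma=2^{p+1}$. There is a family $\mathcal F$ of $O_p(|x|)$ vertex sets of size $c+1$ with the following property. If each edge $e$ is sampled independently with probability at least $\min\{1,\Gamma x(e)\}$, then the sample contains a random matching in which every edge $e$ containing no member of $\mathcal F$ appears with probability $x(e)/(2c)$.*

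*Proof.* Run $J=2p\Gamma$ rounds. In each round, mark each edge independently with probability $\Gamma x(e)/J$. The edges that are ever marked can be coupled to lie in the sample.

An edge is *free* if it avoids all previously accepted edges. It is *eligible* if it is free, is marked in the current round, and meets no other edge marked in that round. An eligible edge is accepted according to a private coin. Fix the biases of the coins, round by round, so that the unconditional probability of accepting $e$ in a round is
$$\min\{x(e)/(2cJ),\ \Pr[e\text{ is eligible}]\}.$$
Each vertex is then covered with probability at most $1/(2c)$. Also,
$$\Pr[e\text{ is eligible}]\ge\frac{\Gamma x(e)}{2J}\Pr[e\text{ is free}].$$
It therefore suffices to show that each relevant edge is free with probability at least $2^{-p-1}$ in every round.

Define a symmetric matrix $A$ by $A(u,u)=1$ and $A(u,v)=\Gamma\sum_{e\ni u,v}x(e)$ for $u\ne v$. By a union bound over paths, $u$ and $v$ are joined by a path of at most $j$ marked edges with probability at most $A^j(u,v)$.

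Call $u\ne v$ *close* if $A^{2J+1}(u,v)\ge2^{-p-1}/p^2$. The off-diagonal entries in row $u$ of $A^{2J+1}$ sum to $O_p(\sum_{e\ni u}x(e))$. Thus the closeness graph has maximum degree $O_p(1)$ and $O_p(|x|)$ edges. Let $\mathcal F$ consist of its connected vertex sets of size $c+1$.

Suppose that $e$ contains no member of $\mathcal F$. The closeness graph induced on $e$ then has components of size at most $c$. At any time, each component is entirely uncovered with probability at least $1/2$. By induction on the rounds, this event is determined by a search that explores the ball of radius $J$ around the component along marked edges, and reads the marks and coins of all edges meeting that ball.

Run the searches for the different components on independent copies of the randomness. Merge the copies by giving each edge its data from the first search that reads it, and fresh data if no search does. The merged copy has the correct distribution.

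All searches have the same outcome in the merged copy, unless an edge read by two of them is marked in one of their two copies. In that case a ball of radius $J+1$ in one copy meets a ball of radius $J$ in another. The probability of this is at most $\sum A^{2J+1}(u,v)$, summed over ordered pairs of vertices in different components, which is at most $2^{-p-1}$. Hence $e$ is free with probability at least $2^{-p}-2^{-p-1}$. ∎

*Proof of Theorem 3.* The size and time bounds are immediate. We work with the rounded weights, which loses a factor of at most $2$.

Let $O_i$ be the matchings inside an optimal summary, and let $O_i'\subseteq O_i$ consist of the edges that are represented at the end. A represented edge stays represented, so the sets $O_i\setminus O_i'$ are feasible for the linear program in every iteration. The fractional matchings $\bar x_i=X_i/D$ therefore satisfy
$$\sum_i\big(w_i(O_i')+w_i\cdot\bar x_i\big)\ge\sum_iw_i(O_i).\tag{3}$$
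One iteration adds at most $1$ to $X_i(Z,w)$ for nonempty $Z$, and nothing once the threshold is reached. Hence
$$X_i(Z,w)\le\tau_{|Z|}+1\le2\tau_{|Z|}.\tag{4}$$

Since $X_i\le Y$, the set drawn in step 3 contains a set $S_i$ that includes each $e$ independently with probability $\min\{1,X_i(e)\}$. Put $E_i=\mathbb E[g_i(S_i)]$. Apply Lemma 6 to $\bar x_i$, which is possible because $D\ge\Gamma$. We bound three contributions.

*Represented edges.* Process the edges $o\in O_i'$ one at a time, replacing each by an edge of $S_i$ or deleting it. Let $Z\subseteq o$ witness that $o$ is represented. The *candidates* are the edges of the same weight that contain $Z$ and avoid the rest of the current matching. If $|Z|=p$, their mass is at least $1$. Otherwise, by (4), it is at least $\tau_{|Z|}-2pr\,\tau_{|Z|+1}\ge1$.

All earlier candidates avoided $o$, so the present ones have not been examined. One of them lies in $S_i$ with probability at least $1-1/e$. Thus $w_i(O_i')\le2E_i$.

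*Edges containing no member of $\mathcal F$.* By Lemma 6, they contribute at most $2cE_i$ to $w_i\cdot\bar x_i$.

*Edges containing a member of $\mathcal F$.* There are none if $s=0$. Otherwise, let $\mu_w$ be the $\bar x_i$-mass of such edges of weight $w$. Since $|\bar x_i|\le pr$, inequality (4) gives
$$\mu_w\le O_p(r)\cdot2(3pr)^{s-1}/D\le1.$$
So $S_i$ contains an edge of weight $w$ with probability at least $(1-1/e)\mu_w$. The weights are powers of two, so the heaviest edge of $S_i$ weighs at least half the sum of the distinct weights present. These edges therefore contribute $\sum_ww\mu_w\le4E_i$.

Together,
$$w_i(O_i')+w_i\cdot\bar x_i\le(2c+6)E_i\le8cE_i.\tag{5}$$

It remains to account for step 4. By the Chernoff bound, conditioned on $e\in S_i$, this step discards $S$ with probability at most $2^{-6D}$. The expected loss in scenario $i$ is therefore at most $2^{-6D}D\,w_i\cdot\bar x_i$. By (5), this is at most $E_i/2$ for large $\gamma_p$. Summing over $i$, using (3) and (5), and restoring the original weights gives expected value at least $\mathrm{OPT}/(32c)$. ∎

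## 7 Conclusion

Unless P = NP, no enlargement of the summary that is polynomial in the rank improves the order $1/p$ for submodular objectives, even for coverage functions under partition matroids. For additive objectives under partition matroids with unit capacities, enlargement by $O_p(r^s)$ gives the ratio $\Theta(1/(p-s))$, which is optimal unless NP ⊆ BPP.

We have not determined whether some larger quasi-polynomial enlargement gives a ratio independent of $p$ for submodular objectives. Nor do we know whether Theorem 3 extends to linear matroids.
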